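# When Can One Linear Rule Incentivize a Whole Population?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kleinberg and Raghavan proved that any effort profile that a monotone evaluation rule can induce in a single agent can also be induced by a linear rule. Alon et al. showed that this fails for heterogeneous agents. We extend the theorem to populations by letting agents also differ in where they start. For any family of agent types, concave or not, either one linear mechanism incentivizes them all, or some finite population of these types defeats every monotone mechanism. For concave types with prescribed profiles, $n$ agents of distinct types suffice for the second alternative, where $n$ is the number of features. The original theorem is the case of one type. We also give a sharp bound on the advantage of nonlinear mechanisms in large random populations.

## 1 Introduction

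A grading scheme is announced to a whole class, and its students do not all face the same temptations. One has an easy way to copy homework, while another has an easy way to cheat on the test. They also arrive with different preparation, so equal effort does not produce equal scores. The teacher would like a single rule under which all of them choose to study.

For a class of one, Kleinberg and Raghavan [13] showed that the teacher need look no further than weighted averages. Alon, Dobson, Procaccia, Talgam-Cohen and Tucker-Foltz [3] then studied several agents with different ways of converting effort into scores, and found that nonlinear rules can be strictly more powerful. This suggests that linearity is a peculiarity of the single-agent problem.

**Two uses for nonlinearity.** A nonlinear rule can put a corner exactly where the students' scores are expected to land. It can also use different weights in different parts of the score range, which helps if the scores reveal what kind of student produced them. The first device is fragile, and the second requires informative scores. We ask whether anything is left of the nonlinear advantage without these two devices.

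**The present work: Linear rules for heterogeneous agents.** We prove three main results.

First, a family of agent types can be incentivized by monotone mechanisms from all starting points if and only if one linear mechanism incentivizes the whole family. The monotone mechanism may be chosen with full knowledge of the starting points. The result requires no concavity, and the evaluator may accept any closed set of effort profiles.

Second, we exchange two quantifiers in the theorem of [13]. There, the linear replacement for a monotone mechanism depends on the agent. We show that at almost every point of feature space, one replacement serves *all* concave agents who land there. The quantitative form of this statement is uniform over monotone mechanisms.

Third, we consider incentivizing as many agents as possible in a large random population with continuously distributed scores. The advantage of the best monotone mechanism over the best linear one is asymptotically at most the total variation distance from independence between an agent's type and its intended scores. This bound is attained.

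**Further related work.** The closest work is [3], which also classifies the complexity of incentivizing all, or a maximum number, of a given list of agents. Its separations concern particular populations and are consistent with our results. Haghtalab et al. [10] and Ahmadi et al. [2] let starting points vary, but give all agents the same means of changing their features. Harris et al. [11] extend [13] to several rounds. Linear rules are also known to be optimal for worst-case payoffs when the agent's action set is unknown [5, 14]. In contrast, our evaluator may know every action of every agent.

**Organization of the remainder of the paper.** Section 2 gives the model and states the results. Section 3 constructs populations that defeat all monotone mechanisms. Section 4 treats local linearity and random populations. Section 5 gives tightness examples and a bound for restricted starting points.

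## 2 Model and Overview of Results

### 2.1 A Formal Model of a Population

There are $n$ features. We write $u\le v$ for the coordinatewise order, and $u\ll v$ if $u_i<v_i$ for every $i$. The all-ones vector is $\mathbf 1$.

A mechanism $M:\mathbb R^n\to\mathbb R$ is *monotone* if $u\le v$ implies $M(u)\le M(v)$ and $u\ll v$ implies $M(u)<M(v)$. It need not be continuous. The definition in [13] is slightly stronger: at every point, raising some single feature must strictly raise $M$. All the mechanisms we construct have this property, so our results hold under either definition.

A mechanism is *linear* if $M(F)=\beta\cdot F$ for some nonzero $\beta\ge0$. We usually scale $\beta$ to lie in $\Delta=\{\beta\ge 0:\sum_i\beta_i=1\}$.

A *type* $\theta$ consists of:

- a compact set $X_\theta$ of effort profiles in a Euclidean space;
- a continuous map $\phi_\theta:X_\theta\to\mathbb R^n$ from effort to features;
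- a nonempty closed set $A_\theta\subseteq X_\theta$ of *admissible* profiles.

An *agent* is a pair $(\theta,b)$, where $b\in\mathbb R^n$ is its *baseline*. Effort $x$ gives this agent the *outcome* $b+\phi_\theta(x)$. Such an outcome is *attainable* if $x\in X_\theta$ and *admissible* if $x\in A_\theta$. The mechanism $M$ *incentivizes* the agent if some admissible profile maximizes $M(b+\phi_\theta(x))$ over $X_\theta$. As in [13], ties thus favor the evaluator. A mechanism incentivizes a population if it incentivizes every member.

A type is *concave* if $X_\theta$ is convex and each coordinate of $\phi_\theta$ is concave. It is *targeted* if $A_\theta$ is a single profile $x_\theta$. In that case we call $p=b+\phi_\theta(x_\theta)$ the agent's *target outcome*.

An *effort graph* of [13], together with a desired profile, is the concave targeted type with
$$X=\Big\{x\in\mathbb R^m: x\ge0,\ \sum_jx_j\le B\Big\},\qquad \phi_i(x)=f_i\Big(\sum_j\alpha_{ji}x_j\Big).$$
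Here $B>0$, $\alpha\ge0$, and each $f_i$ is nonnegative, smooth, concave and strictly increasing.

Baselines do not take us outside that model. Shifting all baselines by a common vector does not affect incentivizability, since we can shift the mechanism too. So in a finite population we may assume they are nonnegative, and then $b_i+f_i$ is another valid conversion function.

The *regret* of type $\theta$ under weights $\beta$ is
$$r_\theta(\beta)=\max_{x\in X_\theta}\beta\cdot\phi_\theta(x)-\max_{x\in A_\theta}\beta\cdot\phi_\theta(x).$$
It is nonnegative and continuous in $\beta$. Whatever the baseline, $\beta$ incentivizes $(\theta,b)$ exactly when $r_\theta(\beta)=0$.

### 2.2 A classroom with two students

Let the features be a test score and a homework score. Each student has one unit of effort, and returns are linear. A unit of study yields $(1,1)$. Student 1 can instead copy homework, which yields $(0,3)$ per unit. Student 2 can instead cheat on the test, which yields $(3,0)$. The target for both is to study only.

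A linear mechanism needs $\beta_1\ge2\beta_2$ for the first student and $\beta_2\ge2\beta_1$ for the second, so none works for both. But if both baselines are zero, then
$$M_0(F)=\min(F_1,F_2)+\tfrac1{10}(F_1+F_2)$$
does work: diverting effort $t$ lowers either student's grade by $9t/10$. This is a separation of the kind found in [3].

Now give the students baselines $(\gamma,0)$ and $(0,\gamma)$, for any $\gamma\in(0,1]$. Their target outcomes become $p_1=(1+\gamma,1)$ and $p_2=(1,1+\gamma)$. By diverting effort $2\gamma/3$, student 1 reaches $(1+\gamma/3,\,1+4\gamma/3)\gg p_2$. Incentivizing student 1 therefore requires $M(p_1)>M(p_2)$. By symmetry, incentivizing student 2 requires the reverse. An arbitrarily small difference in preparation has removed the advantage of nonlinearity.

### 2.3 Stating the main results

**Theorem 1.** *For any nonempty family $\mathcal T$ of types, finite or infinite, the following are equivalent.*

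1. *One linear mechanism incentivizes every agent whose type is in $\mathcal T$.*
2. *Every finite population with types in $\mathcal T$ is incentivized by some monotone mechanism, which may depend on the population.*

*If the types are concave and targeted, these are also equivalent to each of the following.*

3. *Every population of at most $n$ agents, with pairwise distinct types in $\mathcal T$, is incentivized by some monotone mechanism.*
4. *There are a monotone mechanism $M$ and a set $E\subseteq\mathbb R^n$, not of Lebesgue measure zero, such that $M$ incentivizes every agent with type in $\mathcal T$ and target outcome in $E$.*

*For finitely many effort graphs with target profiles, one can decide these conditions in polynomial time, and find the linear mechanism when it exists.*

Suppose $\mathcal T$ consists of a single effort graph with a target profile. Statement 3 then concerns one agent, whose baseline can be shifted to zero. So the equivalence of 1 and 3 is exactly the equivalence of linear and monotone mechanisms in the main theorem of [13]. Appendix A recovers the remaining assertion of that theorem, that only the support of the target matters.

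For the next result, give each targeted type the scale
$$\rho_\theta=\max\Big\{1,\ \max_{x\in X_\theta}\|\phi_\theta(x)-\phi_\theta(x_\theta)\|_\infty\Big\}.$$
Call a set $Q\subseteq\mathbb R^n$ *$\varepsilon$-linear for $M$* if there is one $\beta\in\Delta$ such that $r_\theta(\beta)\le\varepsilon\rho_\theta$ for every concave targeted agent $(\theta,b)$ that $M$ incentivizes and whose target outcome lies in $Q$. This ranges over all such agents, with any number of actions. A *grid cube of side $\eta$* is a set $\eta(v+[0,1)^n)$ with $v\in\mathbb Z^n$.

**Theorem 2.** *Let $0<\varepsilon\le1$, $h=\lceil2n/\varepsilon\rceil$ and $L=4nh$. Let $M$ be any monotone mechanism and $k\ge0$ an integer. Within each grid cube of side $1$, the fraction of grid cubes of side $L^{-k}$ that are not $\varepsilon$-linear for $M$ is at most*
$$\kappa_k=(2h+1)^{n^2}\Big(1-\frac1{2n}\Big)^k.$$
*Consequently, for almost every $p\in\mathbb R^n$, a single linear mechanism incentivizes all the concave targeted agents with target outcome $p$ that $M$ incentivizes.*

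**Incentivizing as many agents as possible.** Draw $N$ agents independently from a common distribution. Let $\mathrm{Mono}_N$ be the largest fraction of them that one monotone mechanism can incentivize, and let $\mathrm{Lin}_N$ be the same quantity for linear mechanisms. In both cases the mechanism is chosen after all types and baselines have been seen.

For a random targeted agent, we assume that $r_\theta(\beta)$ and $\rho_\theta$ are measurable functions of $\theta$. Let $\mu$ be the joint law of the type and the target outcome, and let $\mu_1$ be the law of the type. Define
$$\delta=\inf_\nu\ d_{\mathrm{TV}}(\mu,\ \mu_1\otimes\nu),$$
where $\nu$ ranges over distributions on $\mathbb R^n$ and $d_{\mathrm{TV}}$ is the largest difference in the probability of an event. Thus $\delta$ measures how much the intended scores reveal about the type.

**Theorem 3.** *Suppose the agents are concave and targeted, and the target outcome has a density. Then almost surely*
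$$\limsup_{N\to\infty}\ (\mathrm{Mono}_N-\mathrm{Lin}_N)\le\delta .$$
*Suppose also that there are finitely many types and that the density is bounded and has bounded support. Then for some $a>0$, we have $\mathrm{Mono}_N-\mathrm{Lin}_N\le\delta+O(N^{-a})$ with probability at least $1-e^{-\Omega(N^{3/5})}$. The constants, including $a$, depend on the distribution.*

For example, suppose baselines have a density and are independent of types. If the intended effort gives everyone the same gain $\phi_\theta(x_\theta)$, then $\delta=0$. Linear mechanisms are then asymptotically optimal, however much the opportunities for gaming differ.

If the gains differ and the baselines are Gaussian with covariance $\sigma^2I$, then for every vector $g$,
$$\delta\le\frac{\mathbb E\|\phi_\theta(x_\theta)-g\|_2}{\sigma\sqrt{2\pi}}.$$
To see this, take $\nu$ to be the law of $b+g$. Shifting such a Gaussian by $v$ changes it by at most $\|v\|_2/(\sigma\sqrt{2\pi})$ in total variation.

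### 2.4 Revealed Preference and Invariance

A mechanism that incentivizes a targeted population is a utility function that rationalizes a list of choices. Cycles are the standard obstruction to such a function [1, 8], and they appear in [3] through the *imitation graph*. Lemma 4 below is a form of this known obstruction. In the same language, $\mathrm{Mono}_N$ is a Houtman–Maks index [12]. Our contribution is to show that the failure of linear mechanisms forces such obstructions to exist, and to exist in abundance.

It is classical that an ordering of $\mathbb R^n$ invariant under translations is essentially linear, and that further invariance leads to dictatorship [4, 7]. Theorem 1 and Corollary 8 are in this spirit, but they assume no invariance of the mechanism.

Monotone functions are differentiable almost everywhere [6]. This does not give Theorem 2, because the gradient can vanish almost everywhere, and because we need a bound that is uniform in $M$. We use instead the principle that a set avoiding approximate copies of a finite pattern loses a fixed proportion of its cubes at every scale, as in Fraser, Saito and Yu [9].

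## 3 Incentivizing Every Agent

Call a finite nonempty population an *obstacle* if for every admissible outcome $u$ of any member, some member has an attainable outcome $v\gg u$.

**Lemma 4.** *No monotone mechanism incentivizes an obstacle.*

*Proof.* Suppose $M$ does. Choose a member whose optimal score is highest, and let $u$ be an admissible outcome giving it that score. Some member can attain $v\gg u$, and so has optimal score at least $M(v)>M(u)$. This is a contradiction. ∎

We now build an obstacle whenever linear mechanisms fail. We start with the case in which the obstacle can be made small.

**The special case of concave targeted types.** We use a standard theorem of the alternative, which plays the role that linear programming duality plays in [13].

**Lemma 5.** *Let $W\subseteq\mathbb R^n$ and $\varepsilon\ge0$. Suppose no $\beta\in\Delta$ satisfies $\beta\cdot d\le\varepsilon$ for all $d\in W$. Then there are $d_1,\dots,d_n\in W$, possibly with repetitions, and $\lambda\in\Delta$ such that $\sum_j\lambda_jd_j\gg\varepsilon\mathbf 1$.*

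*Proof.* The compact convex sets $\{\beta\in\Delta:\beta\cdot d\le\varepsilon\}$, for $d\in W$, lie in an affine space of dimension $n-1$ and have empty intersection. By Helly's theorem, some $n$ of them have empty intersection. For the corresponding vectors, the minimax theorem gives
$$\varepsilon<\min_{\beta\in\Delta}\max_j\ \beta\cdot d_j=\max_{\lambda\in\Delta}\min_i\Big[\sum_j\lambda_jd_j\Big]_i.\qquad∎$$

**Lemma 6.** *If the types in $\mathcal T$ are concave and targeted, and no linear mechanism incentivizes them all, then there is an obstacle of at most $n$ agents with distinct types in $\mathcal T$.*

*Proof.* Let
$$C_\theta=\{d:\ d\le\phi_\theta(x)-\phi_\theta(x_\theta)\text{ for some }x\in X_\theta\}.$$
This set contains $0$, and it is convex because $\theta$ is concave. For $\beta\in\Delta$, we have $r_\theta(\beta)=\max_{d\in C_\theta}\beta\cdot d$.

Apply Lemma 5 to $W=\bigcup_\theta C_\theta$ with $\varepsilon=0$. Assign each $d_j$ to a type whose set contains it, and add up the terms $\lambda_jd_j$ assigned to each type. Since each $C_\theta$ is convex and contains $0$, we obtain distinct types $\theta_1,\dots,\theta_t$, with $t\le n$, and vectors $c_\ell\in C_{\theta_\ell}$ whose sum $c$ satisfies $c\gg0$.

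Put $p_1=0$ and $p_{\ell+1}=p_\ell+c_\ell-c/t$, so that $p_{t+1}=p_1$. Give an agent of type $\theta_\ell$ the baseline that makes its target outcome $p_\ell$. This agent can attain an outcome that is at least $p_\ell+c_\ell\gg p_{\ell+1}$. Hence these $t$ agents form an obstacle. ∎

**The general case.** Without concavity we cannot shorten deviations to make them close up into a cycle. With several admissible profiles, we do not even know where a deviation starts. We handle both difficulties by arranging agents around a large sphere, in a discrete version of the familiar device of touching a surface with a ball. Let $S_+=\{\beta\ge0:\|\beta\|_2=1\}$.

**Lemma 7.** *Let $\mathcal T'$ be a family of types whose sets $\phi_\theta(X_\theta)$ have Euclidean diameter at most $D$. Suppose that for every $\beta\in S_+$, some $\theta\in\mathcal T'$ has $r_\theta(\beta)\ge\varepsilon>0$. Then for every $R>D^2/(2\varepsilon)$, there is an obstacle whose members have the form $(\theta,\ R\beta-\phi_\theta(x))$ with $\theta\in\mathcal T'$, $\beta\in S_+$ and $x\in X_\theta$.*

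*Proof.* For each $\beta\in S_+$, choose $\theta\in\mathcal T'$ with $r_\theta(\beta)\ge\varepsilon$, and choose $x\in X_\theta$ maximizing $\beta\cdot\phi_\theta(x)$. Let $a_\beta$ be the agent $(\theta,R\beta-\phi_\theta(x))$. This agent can attain $R\beta$. Each of its admissible outcomes has the form $u=R\beta+v$ with $\|v\|_2\le D$ and $\beta\cdot v\le-\varepsilon$. Therefore
$$\|u\|_2^2\le R^2-2R\varepsilon+D^2<R^2.$$
So the admissible outcomes of all the agents $a_\beta$ lie in one closed ball $K$, centered at the origin, of radius less than $R$.

Take any $u\in K$, and let $u^+$ be its coordinatewise positive part. Since $\|u^+\|_2<R$, there is $t>0$ with $\|u^++t\mathbf 1\|_2=R$. Hence $u\ll R\beta$ for some $\beta\in S_+$.

The open sets $\{u:u\ll R\beta\}$ thus cover the compact set $K$. The agents $a_\beta$ corresponding to a finite subcover form an obstacle. ∎

*Proof of Theorem 1.* Clearly 1 implies 2. Suppose 1 fails. Then the relatively open sets $\{\beta\in S_+:r_\theta(\beta)>0\}$ cover $S_+$, so those belonging to some finite family $\mathcal T'\subseteq\mathcal T$ do. The continuous function $\max_{\theta\in\mathcal T'}r_\theta$ has a positive minimum on $S_+$. Lemmas 7 and 4 now show that 2 fails.

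For concave targeted types, 2 clearly implies 3, and 3 implies 1 by Lemmas 6 and 4. Statement 1 implies 4 with $E=\mathbb R^n$. If 4 holds, then $E$ contains a point at which the last conclusion of Theorem 2 holds for $M$. The linear mechanism at that point has zero regret for every type in $\mathcal T$, which gives 1. (The proof of Theorem 2 does not use Theorem 1.) The algorithm is in Appendix A. ∎

Theorem 1 also says something about a single effort graph. In [13], whether a profile can be incentivized does not depend on the functions $f_i$, but the mechanism does. We can now say exactly when this dependence can be avoided.

**Corollary 8.** *Fix $\alpha$, $B$ and a profile $x^*\in X$. One monotone mechanism incentivizes $x^*$ for all choices of conversion functions if and only if, for some feature $i$, the profile $x^*$ maximizes $\sum_j\alpha_{ji}x_j$ over $X$.*

*Proof.* If there is such an $i$, use $M(F)=F_i$. Conversely, consider the types with $f_i(t)=s_it$, for all $s\gg0$. After a common shift, any finite population of these types consists of effort graphs with valid conversion functions $b_i+s_it$. So statement 2 holds, and there is $\beta\in\Delta$ such that $x^*$ maximizes $\sum_i\beta_is_i\sum_j\alpha_{ji}x_j$ for every $s\gg0$. Choose $i$ with $\beta_i>0$, and let $s$ tend to the $i$th unit vector. ∎

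## 4 Incentivizing as Many Agents as Possible

So far we have chosen baselines adversarially. To handle random baselines, we show that a monotone mechanism can avoid the cycles of Lemma 6 only by behaving linearly in nearly every small cube.

**Local linearity.** Fix $M,\varepsilon,h,L$ and $k$ as in Theorem 2. Call $d\in[-1,1]^n$ *unprofitable at $p$* if $M(p+td)\le M(p)$ for all $t\in[0,1]$.

**Lemma 9.** *If $Q$ is not $\varepsilon$-linear for $M$, then there are points $p_1,\dots,p_n\in Q$, vectors $d_j$ unprofitable at $p_j$, and $\lambda\in\Delta$ such that $\sum_j\lambda_jd_j\gg\varepsilon\mathbf 1$.*

*Proof.* Let $W$ be the set of vectors that are unprofitable at some point of $Q$. Suppose $M$ incentivizes a concave targeted agent $(\theta,b)$ with target outcome $p\in Q$. For $x\in X_\theta$, put $d=(\phi_\theta(x)-\phi_\theta(x_\theta))/\rho_\theta\in[-1,1]^n$. For $t\in[0,1]$, concavity gives
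$$p+td\ \le\ b+\phi_\theta\big((1-t/\rho_\theta)x_\theta+(t/\rho_\theta)x\big).$$
The right side is attainable, so its score is at most $M(p)$. By monotonicity, $d\in W$.

It follows that any $\beta\in\Delta$ with $\beta\cdot d\le\varepsilon$ on $W$ would show that $Q$ is $\varepsilon$-linear. So there is no such $\beta$, and Lemma 5 applies. ∎

Call a grid cube of side $L^{-k}$ *bad* if it is not $\varepsilon$-linear. For each bad cube, fix data as in Lemma 9. Define its *pattern* $(z_1,\dots,z_n)$ by
$$z_j=\lfloor h\lambda_jd_j\rfloor-\mathbf 1\in\mathbb Z^n,$$
with rounding done coordinatewise. Then
$$z_j+\mathbf 1\ \le\ h\lambda_jd_j\ \ll\ z_j+2\cdot\mathbf 1. \tag{1}$$
Every entry of a pattern lies between $-h-1$ and $h-1$, so there are at most $(2h+1)^{n^2}$ patterns.

Fix a pattern that occurs, and let $y_j=z_1+\dots+z_{j-1}$, with $y_1=0$. By (1), we have $y_{n+1}\gg(h\varepsilon-2n)\mathbf 1$ and $\|z_j\|_\infty\le h\lambda_j+2$. Since $h\ge h\varepsilon\ge2n$,
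$$y_{n+1}\ge0,\qquad \|y_j-y_{j'}\|_\infty\le h+2n\le2h\quad\text{for all }j,j'. \tag{2}$$
For $0\le\ell\le k$, call a grid cube of side $L^{-\ell}$ *marked* if it contains a bad cube with this pattern.

**Lemma 10.** *Let $1\le\ell\le k$ and $\eta=L^{-\ell}$. In any grid cube of side $L\eta$, at most a fraction $1-\frac1{2n}$ of the grid cubes of side $\eta$ are marked.*

*Proof.* Write $Q(v)=\eta(v+[0,1)^n)$. We first claim that there is no $v\in\mathbb Z^n$ for which $Q(v+y_1),\dots,Q(v+y_n)$ are all marked.

Suppose there is. For each $j$, choose a bad cube with our pattern inside $Q(v+y_j)$, and let $(p_j,d_j,\lambda_j)$ be the $j$th point, vector and weight in that cube's data. These triples may come from different bad cubes, but each satisfies (1) for the fixed pattern.

Let $q_j=p_j+\eta h\lambda_jd_j$. Since $0\le\eta h\lambda_j\le1$, we have $M(q_j)\le M(p_j)$. By (1),
$$q_j\ \ge\ \eta(v+y_j)+\eta(z_j+\mathbf 1)\ =\ \eta(v+y_{j+1}+\mathbf 1).$$
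The cubes are half-open, so $q_j\gg p_{j+1}$ for $j<n$. Since $y_{n+1}\ge y_1$, we also have $q_n\gg p_1$. Therefore
$$M(p_1)>M(p_2)>\dots>M(p_n)>M(p_1).$$
This contradiction proves the claim.

By (2), the number of $v$ for which all the cubes $Q(v+y_j)$, $1\le j\le n$, lie in the given larger cube is at least
$$(L-2h)^n=L^n\Big(1-\frac1{2n}\Big)^n\ge\frac{L^n}2.$$
Each such $v$ supplies an unmarked cube, and each cube arises from at most $n$ values of $v$. So at least $L^n/(2n)$ of the $L^n$ cubes are unmarked. ∎

*Proof of Theorem 2.* Every marked cube of side $L^{-\ell}$, with $\ell\ge1$, lies in a marked cube of side $L^{-\ell+1}$. Applying Lemma 10 at each of the $k$ scales shows that the bad cubes with a given pattern make up at most a fraction $(1-\frac1{2n})^k$ of any unit grid cube. Summing over patterns gives $\kappa_k$.

If $\{p\}$ is not $\varepsilon$-linear, then $p$ lies in a bad cube for every $k$. Since $\kappa_k\to0$, such points form a null set. Take the union of these null sets over $\varepsilon=1,\frac12,\frac13,\dots$. For $p$ outside the union, choose $\beta^{(j)}\in\Delta$ showing that $\{p\}$ is $(1/j)$-linear. By continuity of regret, any limit point of this sequence has zero regret for all the agents in question. ∎

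**Random populations.** Because $\kappa_k$ does not depend on $M$, we can replace the class of all monotone mechanisms with a finite list of tables of linear ones.

*Proof of Theorem 3.* For $\varepsilon\ge0$, let
$$\Lambda_\varepsilon=\sup_{\beta\in\Delta}\Pr[r_\theta(\beta)\le\varepsilon\rho_\theta].$$
The strong law of large numbers, applied to a maximizing sequence of weights, gives $\liminf\mathrm{Lin}_N\ge\Lambda_0$ almost surely.

We next check that $\Lambda_\varepsilon\downarrow\Lambda_0$ as $\varepsilon\downarrow0$. Choose $\beta^{(j)}$ so that the event $r_\theta(\beta^{(j)})\le\rho_\theta/j$ has probability at least $\Lambda_{1/j}-1/j$. Pass to a subsequence converging to some $\beta$. If infinitely many of the events in the subsequence occur, then $r_\theta(\beta)=0$. By the reverse Fatou lemma, $\Lambda_0\ge\lim_j\Lambda_{1/j}$.

Now fix $\varepsilon\in(0,1]$ and make three choices.

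- Let $Z\subseteq\Delta$ be a finite $\varepsilon$-net in the $\ell_1$ norm.
- Let $U$ be a finite union of unit grid cubes with $\Pr[p\notin U]\le\varepsilon$.
- Take $k$ so large that every set of volume at most $\kappa_k\operatorname{vol}(U)$ contains $p$ with probability at most $\varepsilon$. This is possible because $p$ has a density.

A *table* $T$ assigns to each grid cube $Q\subseteq U$ of side $L^{-k}$ either a weight vector $T(Q)\in Z$ or a blank, with at most a fraction $\kappa_k$ of the cubes blank. Let $G_T$ be the event that $p$ lies in a nonblank cube $Q$ and $r_\theta(T(Q))\le2\varepsilon\rho_\theta$. Let $E_T$ be the event that $G_T$ occurs, or $p$ lies in a blank cube, or $p\notin U$.

For every monotone $M$, there is a table $T$ such that every agent incentivized by $M$ belongs to $E_T$. Indeed, by Theorem 2 we may leave blank all cubes that are not $\varepsilon$-linear. In each remaining cube, round the witnessing $\beta$ to $Z$. For a targeted type, rounding changes the regret by at most $\varepsilon\rho_\theta$.

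Under any product law $\mu_1\otimes\nu$, conditioning on $p$ shows that $G_T$ has probability at most $\Lambda_{2\varepsilon}$. Hence
$$\mu(G_T)\le\Lambda_{2\varepsilon}+\delta, \tag{3}$$
and so $\mu(E_T)\le\Lambda_{2\varepsilon}+\delta+2\varepsilon$. There are finitely many tables, so almost surely
$$\limsup\mathrm{Mono}_N\le\Lambda_{2\varepsilon}+\delta+2\varepsilon.$$
Letting $\varepsilon\to0$ along a sequence proves the first assertion.

For the second, note that with finitely many types, the probabilities defining $\Lambda_\varepsilon$ take finitely many values. So $\Lambda_0$ is attained, and we can fix $\varepsilon\in(0,1]$ with $\Lambda_{2\varepsilon}=\Lambda_0$. Let $U$ contain the support of $p$, and let $k$ be the largest integer with $L^{kn}\le\sqrt N$. There are then $e^{O(\sqrt N)}$ tables. Since the density is bounded, (3) gives
$$\mu(E_T)\le\Lambda_0+\delta+O(\kappa_k),\qquad \kappa_k=O\big(N^{-1/(4n^2\ln L)}\big).$$
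By Hoeffding's inequality, the empirical frequency of a fixed event differs from its probability by more than $N^{-1/5}$ with probability at most $2e^{-2N^{3/5}}$. Apply this to every $E_T$, and to the event $r_\theta(\beta)=0$ for a $\beta$ attaining $\Lambda_0$. A union bound gives the claim with $a=\min\{1/5,\ 1/(4n^2\ln L)\}$. ∎

## 5 The Limits of Linear Mechanisms

**The size of an obstacle.** The number $n$ in Theorem 1 cannot be reduced. Let $n\ge2$ and $\gamma=2/(2n-3)$. Consider $n$ types with unit budget and linear returns. The target action yields $\mathbf 1$ for all of them. Type $j$ also has an action yielding $\mathbf 1+d_j$, where $d_j$ equals $-1$ in coordinate $j$ and $\gamma$ elsewhere.

Any $n-1$ of these types are incentivized by equal weights on their $n-1$ coordinates, because $\gamma(n-2)\le1$. No linear mechanism incentivizes all $n$, because $\sum_jd_j=(\gamma(n-1)-1)\mathbf 1\gg0$.

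**The bound for random populations.** Theorem 3 fails without a density. Draw the two types of Section 2.2 with equal probability and zero baselines. Then $\delta=0$ and $\mathrm{Lin}_N\to1/2$, while $M_0$ gives $\mathrm{Mono}_N=1$. The same example shows that the exceptional set in Theorem 2 can be nonempty.

The bound $\delta$ is attained. Keep these two equally likely types, and fix $q\in[0,1]$. Let $U_1$ and $U_2$ be the axis-parallel unit squares centered at $(10,2)$ and $(2,10)$. Type 1 has its target outcome uniform in $U_1$. Type 2 has its target outcome uniform in $U_2$ with probability $q$, and uniform in $U_1$ otherwise.

Taking $\nu$ uniform on $U_1$ shows that $\delta\le q/2$. The mechanism $\max(F_1,F_2)$ incentivizes every agent of type $i$ with target outcome in $U_i$, since it equals $F_i$ on all outcomes that agent can attain. Thus $\liminf\mathrm{Mono}_N\ge(1+q)/2$, while $\mathrm{Lin}_N\to1/2$. By Theorem 3, the gap converges to $q/2=\delta$.

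**Baselines in a bounded region.** Lemma 7 may use baselines that are far apart. If they are confined to a ball, an approximate form of Theorem 1 survives, and we can determine the error up to a constant factor.

**Theorem 11.** *Let $R,D>0$. Suppose that for each $\theta\in\mathcal T$, the set $\phi_\theta(X_\theta)$ contains $0$ and has diameter at most $D$. Suppose also that every finite population with types in $\mathcal T$ and baselines satisfying $\|b\|_2\le R+D$ is incentivized by some monotone mechanism. Then some $\beta\in S_+$ satisfies*
$$r_\theta(\beta)\le\frac{D^2}{2R}\qquad\text{for all }\theta\in\mathcal T.$$
*For every $R\ge D$, there is a family satisfying these hypotheses in which every $\beta\in S_+$ leaves some type with regret at least $D^2/(117R)$. It consists of effort graphs with two features and three actions, one of which is inadmissible.*

*Proof.* Suppose there is no such $\beta$. By compactness, there are a finite $\mathcal T'\subseteq\mathcal T$ and an $\varepsilon>D^2/(2R)$ such that $\max_{\theta\in\mathcal T'}r_\theta\ge\varepsilon$ on $S_+$. Lemma 7 then gives an obstacle whose baselines have norm at most $R+D$. This contradicts the hypothesis, by Lemma 4.

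For the lower bound, scale so that $D=3$, and put $\tau=1/(13R)=D^2/(117R)$. For each $u\in S_+$, let $u^\perp$ be a unit vector perpendicular to $u$. Type $u$ has unit budget, linear returns, and three actions yielding
$$\mathbf 1+u^\perp,\qquad\mathbf 1-u^\perp,\qquad\mathbf 1+\tau u.$$
These vectors are nonnegative, and together with $0$ they have diameter less than $3$. A profile is admissible if it does not use the third action. Under the weights $\beta=u$, type $u$ has regret $\tau$.

Now let $M(F)=\sum_{i=1}^2(F_i+2R)\,|F_i+2R|$, and consider any baseline with $\|b\|_2\le R+3\le2R$. On the agent's attainable outcomes, $M(F)=\|F+2R\mathbf 1\|_2^2$. This function is convex and increasing there, so it is maximized by spending the whole budget on one action.

Put $w=b+(2R+1)\mathbf 1$, so that $\|w\|_2\le2R+\sqrt2(2R+1)\le6R$. The first two actions have average score $\|w\|_2^2+1$. The third has score at most
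$$\|w\|_2^2+12R\tau+\tau^2<\|w\|_2^2+1.$$
Hence $M$ incentivizes every such agent. ∎

## 6 Conclusion

The sufficiency of linear mechanisms extends to heterogeneous agents, nonconcave returns and arbitrary admissible sets, provided the evaluator must be able to succeed wherever the agents start. In large populations of concave agents with prescribed profiles and continuously distributed scores, the gain from nonlinearity is bounded by what the scores reveal about the types.

Two questions remain. The constants in Theorem 2 grow quickly with $n$, so our bounds do not say whether a class of realistic size is large enough for Theorem 3 to be informative. Also, Theorem 3 assumes one target profile per agent. When many profiles are admissible, a mechanism can steer agents onto its corners, and we do not know how much it can gain by doing so.

## Appendix A: Computing the Linear Mechanism

We use the same first-order conditions as [13]. Consider an effort graph with target $x^*$, and let $s_i=f_i'(\sum_j\alpha_{ji}x_j^*)$. Each $s_i$ is positive, since $f_i$ is concave and strictly increasing. For the algorithm, $\alpha$, $B$, $x^*$ and these slopes are given as rational numbers.

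Under weights $\beta$, the agent maximizes a concave function whose gradient at $x^*$ has coordinates
$$g_j(\beta)=\sum_i\alpha_{ji}s_i\beta_i.$$
So $x^*$ is optimal if and only if $g(\beta)\cdot(y-x^*)\le0$ for each of the $m+1$ vertices $y$ of $X$. These inequalities are linear in $\beta$. Imposing them for every type, together with $\beta\in\Delta$, gives a linear program of polynomial size. It is feasible exactly when statement 1 of Theorem 1 holds.

If $x^*$ spends the whole budget, the inequalities say precisely that $g_j(\beta)$ is maximal for every $j$ in the support of $x^*$. For one type, the positive slopes can be absorbed into $\beta$. Feasibility then depends only on the support, and it persists when the support shrinks. This is the support statement in the main theorem of [13]. It also holds for any family of effort graphs with affine conversion functions, because the slopes then do not depend on the targets.
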